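# Solving MDPs with LTLf+ and PPLTL+ Objectives: A Simple Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

LTLf+ and PPLTL+ describe infinite traces by quantifying finite-trace formulas over prefixes. De Giacomo, Li, Schewe, Weinhuber and Yu translate both logics compositionally into Büchi automata that are "good for MDPs", and so obtain optimal strategies for finite MDPs. Their correctness proof uses simulation games and deterministic Rabin and Streett automata. We prove the same theorem, for the same automata, without these tools. The automata guess only when to jump to a second copy of a DFA, and we schedule all jumps for a fixed time $n$. Every trace that satisfies the formula is then accepted for all large $n$, and continuity of probability does the rest. The argument also shows that the automata preserve the value of countable MDPs, and that they can be pruned to at most two successors per state and letter without adding states.

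## 1 Introduction

Linear temporal logic (LTL) [Pnueli, 1977] is a standard language for the long-term goals of an agent. Its finite-trace relatives LTLf [De Giacomo and Vardi, 2013; 2015] and PPLTL [De Giacomo et al., 2020] are easier to compute with, since they compile to deterministic finite automata (DFAs). The logics LTLf+ and PPLTL+ [Aminof et al., 2025] carry this benefit over to infinite traces. Following Manna and Pnueli [1990], they require a finite-trace formula to hold on some, all, infinitely many, or all but finitely many prefixes, and allow Boolean combinations of such requirements.

To solve a Markov decision process (MDP) with a temporal objective, it suffices to express the objective by a Büchi automaton that is *good for MDPs* (GFM) [Hahn et al., 2020]. This means that the agent can resolve the nondeterminism of the automaton without lowering the optimal probability. De Giacomo et al. [2025, Theorems 11–13] build an automaton for any LTLf+/PPLTL+ formula from the DFAs of its components. Their main result is that this automaton recognises the formula, is GFM, has at most doubly (for PPLTL+, singly) exponential size, and yields an optimal strategy in every finite MDP.

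The difficult claim is the GFM property. They obtain it for the components from the accepting end-component simulation game of Hahn et al. [2020]. They then show that union and intersection products preserve it. This step determinises the factors into Rabin or Streett automata, fixes an optimal strategy, and applies a further simulation theorem to the leaf components of the resulting Markov chain.

In this paper, we give a direct proof by changing the induction hypothesis. We ask for a sequence of rules, each building a run letter by letter, such that every word of the language is accepted under *all but finitely many* of the rules. This property does not mention MDPs. It holds for the components, where the $n$-th rule is "jump at time $n$". It passes to products because the union of two finite sets is finite. Finally, it implies the GFM property by continuity of probability. End components are needed only for the textbook step of extracting a strategy. We neither use nor reprove the closure of *arbitrary* GFM automata under products, which is an intermediate step of the original proof.

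Several ingredients have precedents. The construction is entirely that of De Giacomo et al. [2025]. They also run strategies for two factors side by side, and they note, when reducing the branching degree, that jumps can be postponed. Waiting before a jump underlies the use of limit-deterministic automata in probabilistic verification [Courcoubetis and Yannakakis, 1995; Hahn et al., 2015; Sickert et al., 2016], where one waits for a recurrent part of a finite system. Writing a co-Büchi event as an increasing union of safety events is a standard device (see, e.g., [Fijalkow et al., 2015]).

Our property lies between being good for games [Henzinger and Piterman, 2006], where a single rule must succeed, and ω-explorability [Hazard et al., 2024], where at least one of countably many must. Henzinger et al. [2025] observe that a randomised rule that succeeds almost surely makes an automaton GFM. However, their Büchi automata recognise only deterministic Büchi languages, and so do not cover LTLf+. Our contribution is the choice of "all but finitely many" as the invariant, and the short proof that follows from it.

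## 2 Preliminaries

Let $\mathsf{AP}$ be a finite set of propositions and $\Sigma=2^{\mathsf{AP}}$. We write $w[i]$ for the letter of $w$ at position $i\ge 0$, and $w[0\cdots i]$ for the prefix ending there. Traces are nonempty words, and $\epsilon$ is the empty word.

### 2.1 LTLf+ and PPLTL+

Formulas of LTLf+ (resp. PPLTL+) are generated by

$$\Psi ::= \exists\phi \mid \forall\phi \mid \forall\exists\phi \mid \exists\forall\phi \mid \Psi\vee\Psi \mid \Psi\wedge\Psi \mid \neg\Psi,$$

where $\phi$ is an LTLf (resp. PPLTL) formula. The first four forms are the *leaves*. A trace $w\in\Sigma^\omega$ satisfies them if $w[0\cdots i]$ satisfies $\phi$ for, respectively, some $i$, all $i$, infinitely many $i$, and all but finitely many $i$. We write $[\Psi]$ for the set of infinite traces satisfying $\Psi$, and $|\Psi|$ for the length of $\Psi$.

By De Morgan's laws and the dualities $\neg\exists\phi\equiv\forall\neg\phi$ and $\neg\forall\exists\phi\equiv\exists\forall\neg\phi$, negations can be pushed into the leaves at linear cost. We therefore assume that $\Psi$ is built from leaves by $\vee$ and $\wedge$.

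From the finite-trace logics we need only their translation to automata. The finite traces satisfying $\phi$ form the language of a DFA, written $\mathsf{DFA}(\phi)$. It has $2^{2^{O(|\phi|)}}$ states for LTLf [De Giacomo and Vardi, 2013; 2015] and $2^{O(|\phi|)}$ states for PPLTL [De Giacomo et al., 2020].

### 2.2 Markov Decision Processes

An MDP $\mathcal M=(S,\mathrm{Act},\mathsf P,s_0,L)$ consists of states, actions, transition probabilities $\mathsf P(s,a,s')$, an initial state, and a labelling $L:S\to\Sigma$. Each state has at least one enabled action. We call $\mathcal M$ *finite* (resp. *countable*) if $S$ and $\mathrm{Act}$ are finite (resp. at most countable).

A path $\xi=s_0a_0s_1a_1\cdots$ has the trace $L(\xi)=L(s_0)L(s_1)\cdots$. A *strategy* $\sigma$ maps finite paths to distributions over enabled actions, and induces a probability measure $\mathbb P^\sigma$ on infinite paths. It is *positional* if it fixes one action for each state. For $W\subseteq\Sigma^\omega$, we abbreviate $\mathbb P^\sigma\{\xi: L(\xi)\in W\}$ to $\mathbb P^\sigma(W)$. The event of reaching a set $X$ of states is written $\Diamond X$.

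An *end component* (EC) is a nonempty set of states, each with a nonempty set of enabled actions, that is closed and strongly connected under these actions. In a finite MDP, the maximal ECs (MECs) are pairwise disjoint, and every EC lies in one of them. The following classical facts are used only in Section 4.3.

**Theorem 1** ([de Alfaro, 1997; Baier and Katoen, 2008, Section 10.6]). *In a finite MDP:*

1. *under any strategy, the state-action pairs that occur infinitely often almost surely form an EC;*
2. *for any set $X$ of states, some positional strategy maximises the probability of $\Diamond X$.*

### 2.3 Automata

A Büchi automaton $\mathcal A=(Q,\iota,\delta,F)$ has a finite state set $Q$, an initial state $\iota$, a transition function $\delta:Q\times\Sigma\to 2^Q$, and accepting states $F\subseteq Q$. A *run* on $w\in\Sigma^\omega$ is a sequence $q_0q_1\cdots$ with $q_0=\iota$ and $q_{i+1}\in\delta(q_i,w[i])$. It is *accepting* if it visits $F$ infinitely often. The words with an accepting run form the language $\mathcal L(\mathcal A)$. All our automata, including DFAs, are complete: each state has a successor on each letter.

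## 3 MDP Synthesis with Limit Resolvers

**Product MDP.** The MDP $\mathcal M\times\mathcal A$ has states $S\times Q$ and starts in $\langle s_0,\iota\rangle$. In state $\langle s,q\rangle$, the agent picks a pair $\langle a,q'\rangle$ with $a$ enabled in $s$ and $q'\in\delta(q,L(s))$. The next state is $\langle s',q'\rangle$ with probability $\mathsf P(s,a,s')$. Let $\mathsf{Acc}$ be the event of visiting $S\times F$ infinitely often, and set

$$\mathsf{Psem}(\mathcal M,\mathcal A)=\sup_\sigma\mathbb P^\sigma(\mathcal L(\mathcal A)),\qquad \mathsf{Psyn}(\mathcal M,\mathcal A)=\sup_\tau\mathbb P^\tau(\mathsf{Acc}),$$

where $\sigma$ ranges over the strategies of $\mathcal M$ and $\tau$ over those of $\mathcal M\times\mathcal A$. The automaton $\mathcal A$ is *GFM* if these values agree for every finite $\mathcal M$.

Every strategy $\tau$ of the product *induces* a strategy $\sigma$ of $\mathcal M$, which treats the automaton component as private memory. Formally, $\sigma(\xi)(a)$ is the probability under $\tau$ that the next $\mathcal M$-action is $a$, given that the $\mathcal M$-component so far is $\xi$. (If this condition has probability zero, $\sigma(\xi)$ is arbitrary.) The $\mathcal M$-component under $\tau$ then has law $\mathbb P^\sigma$. On a path in $\mathsf{Acc}$, the automaton component is an accepting run on the trace, so

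$$\mathbb P^\tau(\mathsf{Acc})\le\mathbb P^\sigma(\mathcal L(\mathcal A)).\tag{1}$$

Thus $\mathsf{Psyn}\le\mathsf{Psem}$ always holds. We now give a sufficient condition for equality.

**Limit resolvers.** A *resolver* of $\mathcal A$ is a function $r:\Sigma^*\to Q$ with $r(\epsilon)=\iota$ and $r(u\ell)\in\delta(r(u),\ell)$ for all $u\in\Sigma^*$ and $\ell\in\Sigma$. On an infinite word $w$, it builds the run $r(\epsilon)\,r(w[0])\,r(w[0\cdots1])\cdots$. We say that $r$ *accepts* $w$ if this run is accepting.

A *limit resolver* of $\mathcal A$ is a sequence $(r_n)_{n\ge0}$ of resolvers such that each $w\in\mathcal L(\mathcal A)$ is accepted by $r_n$ for all sufficiently large $n$. The threshold may depend on $w$.

**Theorem 2.** *If $\mathcal A$ has a limit resolver, then $\mathsf{Psyn}(\mathcal M,\mathcal A)=\mathsf{Psem}(\mathcal M,\mathcal A)$ for every countable MDP $\mathcal M$. In particular, $\mathcal A$ is GFM.*

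*Proof.* Let $\sigma$ be any strategy of $\mathcal M$. Let $\tau_n$ be the product strategy that follows $\sigma$ in $\mathcal M$ and $r_n$ in $\mathcal A$. That is, when the $\mathcal M$-component so far is $\xi=s_0a_0\cdots s_i$, it draws $a$ from $\sigma(\xi)$ and plays $\langle a,r_n(L(\xi))\rangle$. Under $\tau_n$, the $\mathcal M$-component has law $\mathbb P^\sigma$, and the automaton component is the run that $r_n$ builds on its trace.

Let $W_n$ be the set of words accepted by every $r_m$ with $m\ge n$. It is measurable, being obtained from cylinders by countable unions and intersections. Since $r_n$ accepts every word in $W_n$,

$$\mathbb P^\sigma(W_n)\le\mathbb P^{\tau_n}(\mathsf{Acc})\le\mathsf{Psyn}(\mathcal M,\mathcal A).$$

The sets $W_n$ increase, and their union is $\mathcal L(\mathcal A)$. Letting $n\to\infty$ gives $\mathbb P^\sigma(\mathcal L(\mathcal A))\le\mathsf{Psyn}(\mathcal M,\mathcal A)$. Taking the supremum over $\sigma$ gives $\mathsf{Psem}\le\mathsf{Psyn}$, and (1) gives the converse. ∎

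It remains to find limit resolvers, a task that involves no probability.

## 4 From LTLf+/PPLTL+ to GFM Büchi Automata

We recall the automaton $\mathcal A_\Psi$ of De Giacomo et al. [2025] step by step, and equip it with a limit resolver along the way.

### 4.1 Automata for the Leaf Formulas

Let $\mathcal D=\mathsf{DFA}(\phi)=(Q,\iota,\delta,F)$. Since traces are nonempty, $\iota\notin F$.

**$\exists\phi$.** Turn every final state of $\mathcal D$ into a sink, and use $F$ as the Büchi set.

**$\forall\phi$.** Take $\mathcal A_{\exists\neg\phi}$ and complement its set of accepting states. Unreachable states may be dropped.

**$\forall\exists\phi$.** Use $\mathcal D$ itself, with Büchi set $F$.

**$\exists\forall\phi$.** The states are $(Q\times\{0\})\cup(F\times\{1\})$ and a sink $\bot$. The initial state is $\langle\iota,0\rangle$, and the Büchi set is $F\times\{1\}$. On a letter $\ell$, with $q'=\delta(q,\ell)$:

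- from $\langle q,0\rangle$, the automaton can move to $\langle q',0\rangle$, and if $q'\in F$ it can instead *jump* to $\langle q',1\rangle$;
- from $\langle q,1\rangle$, it moves to $\langle q',1\rangle$ if $q'\in F$, and to $\bot$ otherwise.

**Theorem 3.** *For every leaf $\Psi$, the automaton $\mathcal A_\Psi$ recognises $[\Psi]$ and has a limit resolver.*

*Proof.* Let $q_0q_1\cdots$ be the run of $\mathcal D$ on $w$. Then $q_{i+1}\in F$ iff $w[0\cdots i]$ satisfies $\phi$.

The run of $\mathcal A_{\exists\phi}$ is eventually trapped in $F$ if some $q_i$ is in $F$, and avoids $F$ otherwise. So this automaton recognises $[\exists\phi]$, and complementing its Büchi set complements its language. Applied to $\neg\phi$, this shows that $\mathcal A_{\forall\phi}$ recognises $[\forall\phi]$. The automaton $\mathcal A_{\forall\exists\phi}$ accepts iff $q_i\in F$ infinitely often, that is, iff $w\models\forall\exists\phi$. These three automata are deterministic, so we take every $r_n$ to be the unique resolver.

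For $\exists\forall\phi$, let $r_n$ **jump on the letter $w[n]$ if it can, and at no other time**. If $w\models\exists\forall\phi$, there is an $N$ with $q_i\in F$ for all $i>N$. For every $n\ge N$, the resolver $r_n$ then jumps to $\langle q_{n+1},1\rangle$ and stays in $F\times\{1\}$, so it accepts $w$. Conversely, any accepting run on $w$ jumps and never reaches $\bot$. Hence $q_i\in F$ for all large $i$, and $w\models\exists\forall\phi$. ∎

The next example shows the role of the limit.

**Example 1.** Let $\phi$ say that *good* holds at the last position. Consider a Markov chain that starts in a state without *good*. At each step, it moves with probability $1/2$ to an absorbing state labelled *good*, and otherwise stays put. The formula $\exists\forall\phi$ holds almost surely, while $r_n$ accepts with probability $1-2^{-n}$. No $r_n$ is optimal, and none has to be, because the definition of GFM compares only suprema.

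### 4.2 Boolean Combinations

Let $\mathcal A_c=(Q_c,\iota_c,\delta_c,F_c)$ be Büchi automata for $c\in\{0,1\}$. In both products below, the two components start in $\iota_0$ and $\iota_1$, read the same letters, and choose their successors independently.

- The *union product* has states $Q_0\times Q_1$ and Büchi set $(F_0\times Q_1)\cup(Q_0\times F_1)$.
- The *intersection product* has states $Q_0\times Q_1\times\{0,1\}$ and Büchi set $F_0\times Q_1\times\{0\}$. The last bit starts at $0$, and flips on leaving $\langle q_0,q_1,c\rangle$ exactly when $q_c\in F_c$.

**Theorem 4.** *These products recognise $\mathcal L(\mathcal A_0)\cup\mathcal L(\mathcal A_1)$ and $\mathcal L(\mathcal A_0)\cap\mathcal L(\mathcal A_1)$, respectively. If $\mathcal A_0$ and $\mathcal A_1$ have limit resolvers, then so do both products.*

*Proof.* The bit is updated deterministically, so a run of either product on $w$ amounts to a pair of runs of $\mathcal A_0$ and $\mathcal A_1$ on $w$. In the union product, the pair is accepting iff at least one of its runs is. In the intersection product, it is accepting iff the bit flips infinitely often, which happens iff both runs are accepting. Since each factor has a run on every word, the languages are as claimed.

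Given limit resolvers $(r^0_n)$ and $(r^1_n)$ of the factors, let $r_n$ follow $r^0_n$ in the first component and $r^1_n$ in the second. If $w$ is in the union, then for some $c$, the resolver $r^c_n$ accepts $w$ for all large $n$. If $w$ is in the intersection, then both $r^0_n$ and $r^1_n$ accept $w$ once $n$ exceeds the larger of the two thresholds. In either case, $r_n$ accepts $w$ in the corresponding product for all large $n$. ∎

The automata $\mathcal A_{\Psi_0\vee\Psi_1}$ and $\mathcal A_{\Psi_0\wedge\Psi_1}$ are the union and intersection products of $\mathcal A_{\Psi_0}$ and $\mathcal A_{\Psi_1}$. This completes the construction, and we can prove the main theorem.

**Theorem 5.** *For every LTLf+ (resp. PPLTL+) formula $\Psi$, the Büchi automaton $\mathcal A_\Psi$ recognises $[\Psi]$, is GFM, and has $2^{2^{O(|\Psi|)}}$ (resp. $2^{O(|\Psi|)}$) states. Moreover, $\mathsf{Psyn}(\mathcal M,\mathcal A_\Psi)=\mathsf{Psem}(\mathcal M,\mathcal A_\Psi)$ for every countable MDP $\mathcal M$.*

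*Proof.* By induction on $\Psi$, Theorems 3 and 4 show that $\mathcal A_\Psi$ recognises $[\Psi]$ and has a limit resolver. Theorem 2 gives the equality of values, and hence the GFM property.

For the size, let $\Psi$ have $k\le|\Psi|$ leaves, with finite-trace formulas $\phi_1,\dots,\phi_k$. Let $m_i$ be the number of states of the DFA used at leaf $i$. That leaf has at most $2m_i+1\le3m_i$ states, and each of the $k-1$ connectives adds at most one bit. So $\mathcal A_\Psi$ has at most $6^k\prod_i m_i$ states. For PPLTL+, we have $\sum_i\log m_i=O(\sum_i|\phi_i|)=O(|\Psi|)$. For LTLf+, we have $\sum_i\log m_i\le k\cdot2^{O(|\Psi|)}=2^{O(|\Psi|)}$. ∎

An automaton is *slim* if it has at most two successors per state and letter [Hahn et al., 2020]. De Giacomo et al. [2025] make $\mathcal A_\Psi$ slim with a round-robin counter, which multiplies its size by the number of $\exists\forall$ leaves. Our resolvers show that the counter can be omitted.

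**Proposition 1.** *For each state and letter of $\mathcal A_\Psi$, keep only the transition in which no leaf jumps and the transition in which every leaf that can jump does so. The resulting slim automaton recognises $[\Psi]$ and is GFM.*

*Proof.* The resolver $r_n$ constructed above takes the second transition on $w[n]$ and the first at all other positions, so it survives the pruning. Hence every word of $[\Psi]$ is still accepted by $r_n$ for all large $n$. Pruning adds no words to the language, so Theorem 2 applies. ∎

### 4.3 Extracting an Optimal Strategy

Let $\mathcal M$ be finite. The last step is the standard solution of an MDP with a Büchi objective, which we include for completeness. Call a MEC of $\mathcal M\times\mathcal A_\Psi$ *accepting* if it contains an accepting state, that is, a state whose automaton component is in the Büchi set. Let $X$ be the set of states of accepting MECs. As in [De Giacomo et al., 2025], define a positional strategy $\sigma^\times$ of the product:

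- outside $X$, follow a positional strategy that maximises the probability of $\Diamond X$, which exists by Theorem 1(2);
- in an accepting MEC $E$, use only actions of $E$, and at each non-accepting state choose one that begins a shortest path in $E$ to an accepting state.

**Theorem 6.** *For every finite MDP $\mathcal M$ and every LTLf+/PPLTL+ formula $\Psi$, the strategy $\sigma$ induced by $\sigma^\times$ maximises the probability of $[\Psi]$ among all strategies of $\mathcal M$.*

*Proof.* Once in an accepting MEC $E$, the strategy $\sigma^\times$ stays there. From every state of $E$, it reaches an accepting state within $|E|$ steps with probability bounded away from zero, so it almost surely does so infinitely often. For every product strategy $\tau$, we thus have

$$\mathbb P^\tau(\mathsf{Acc})\le\mathbb P^\tau(\Diamond X)\le\mathbb P^{\sigma^\times}(\Diamond X)\le\mathbb P^{\sigma^\times}(\mathsf{Acc}).$$

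Here the first inequality follows from Theorem 1(1), and the second from the choice of $\sigma^\times$ outside $X$. So $\sigma^\times$ attains $\mathsf{Psyn}$. By (1) and Theorem 5,

$$\mathbb P^\sigma([\Psi])\ge\mathsf{Psyn}(\mathcal M,\mathcal A_\Psi)=\mathsf{Psem}(\mathcal M,\mathcal A_\Psi)=\sup_{\sigma'}\mathbb P^{\sigma'}([\Psi]).\qquad∎$$

## 5 Conclusion

We have reproved that the compositional automata for LTLf+ and PPLTL+ are GFM, meet the known size bounds, and yield optimal strategies in finite MDPs. The GFM property comes from one fact: every trace that satisfies the formula is accepted when all jumps are attempted at any sufficiently late common time. Because this fact concerns words alone, one sequence of resolvers serves every countable MDP and every strategy. Finiteness of the MDP is used only to attain the supremum.
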